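# A converse to the algorithmic view of ℓ₂ regularization and some impossibility results for early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₂ regularization path of a convex loss is the trajectory of a flow that mixes gradient and Newton directions. We ask which other algorithms compute penalized estimators. The penalty may be any function of the parameter and may depend on the design and the stopping time, but not on the responses. For least squares, the flow $\theta'=-\varphi(t,\nabla^2L)\nabla L$ has such a penalty for every positive $\varphi$. We prove that in a non-Gaussian generalized linear model with at least three parameters, it has one for all designs, even at a single stopping time, only if $\varphi(t,h)=C'(t)/(C(t)h+\beta)$. These flows are the ℓ₂ path, the Newton flow and their combinations. The classification follows from a rigidity theorem for nondegenerate flows that use derivatives of any order. If the output of such a flow is penalized, then the whole trajectory follows the root of a fixed equation, and the penalty depends on the loss only through finitely many derivatives at two points. We also show that no fixed-step gradient method with three or more steps is penalized in these models. Finally, for logistic regression, gradient flow can violate a necessary condition for penalization by the largest possible amount, and data-driven stopping does not remove the violation.

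## 1 Introduction

Stopping an optimization algorithm early and adding a penalty to the loss are often treated as two forms of the same operation (Friedman and Popescu, 2004). For least squares the correspondence is exact. A stopped gradient method minimizes the loss plus a quadratic penalty built from the design matrix (Fleming, 1990; Santos, 1996; Ali et al., 2019), and suitable averages of the iterates reproduce ridge regression (Neu and Rosasco, 2018).

For other convex losses, the known results mostly compare the two approaches. They bound the distance between the paths (Suggala et al., 2018), identify a common limiting direction (Soudry et al., 2018; Ji et al., 2020), or give parallel risk bounds (Paik et al., 2025). Zhu and Liu (2021), making rigorous an observation of Suggala et al. (2018), obtained an exact correspondence by changing the algorithm. They proved that the minimizer of $C(t)L_n(\theta)+\|\theta\|_2^2/2$, with $C(0)=0$, solves

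$$\theta'=-C'(t)\,[C(t)\nabla^2L_n(\theta)+I]^{-1}\nabla L_n(\theta),\qquad \theta(0)=0. \tag{1}$$

Liu and Grigas (2023) derived the analogous equation for other penalties.

These results pass from a penalty to an algorithm. The study of implicit regularization needs the opposite direction: given an algorithm, is there a penalty? Qian and Qian (2019) construct convex penalties that fit a given optimization path, but their penalty is built from that path and so depends on the responses. Dauber et al. (2020) and Vardi and Shamir (2021) rule out various regularizers for particular gradient methods, in stochastic convex optimization and in ReLU networks. We are not aware of a result that identifies the algorithms for which the least squares correspondence survives.

In this article we prove such a result. Our starting point is classical: a penalized estimator is a cyclically monotone function of the sufficient statistic, so its Jacobian is symmetric (Rockafellar, 1970, Section 24). Symmetry tests of this kind have been applied to denoisers by Reehorst and Schniter (2019), to proximity operators by Gribonval and Nikolova (2020), and to iterated gradient fields by Charles and Rush (2022). We treat symmetry as an equation in which the algorithm is the unknown. Although the equation concerns only the final iterate, it constrains the algorithm at all earlier times.

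Our contributions are the following.

- We prove that a nondegenerate flow of any order whose output is penalized must be a homotopy method, and we determine the form of its penalty (Theorem 1).
- We classify the Hessian-preconditioned flows that are penalized. Either the model is Gaussian, or the flow is a Newton flow or has the form (1) with $C(0)\ge0$ (Theorem 2).
- We show that outside the Gaussian model, gradient descent and its momentum, averaged and damped variants have no penalty (Theorem 3). For gradient flow we quantify the failure sharply (Theorem 4).

Section 2 defines penalized methods and reduces the question to a symmetry property. Section 3 contains the rigidity theorem and the classification. Section 4 treats gradient methods, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Properties of penalized methods

We consider generalized linear models with the canonical link.

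**Assumption (A0).** The responses lie in the support $\mathcal Y$ of a measure $\nu$ on $\mathbb R$ that is not concentrated at one point, and $\psi(s)=\log\int e^{sy}\,d\nu(y)$ is finite for all real $s$.

The family is *Gaussian* if $\psi$ is quadratic. Logistic regression has $\psi(s)=\log(1+e^s)$ and $\mathcal Y=\{0,1\}$. Poisson regression also satisfies (A0).

A *design* consists of covariates $X_1,\dots,X_n$ spanning $\mathbb R^p$, offsets $o_i$ and weights $w_i>0$. It is *standard* if $o_i=0$ and $w_i=1/n$. The empirical loss is

$$L_n(\theta)=\sum_{i=1}^n w_i\{\psi(X_i^\top\theta+o_i)-Y_iX_i^\top\theta\}=A(\theta)-b^\top\theta, \tag{2}$$

where $A$ depends only on the design and $b=\sum_iw_iY_iX_i$.

**Definition.** A method with output $\hat\theta$ is *penalized* in a family if, for every design, there is a function $R:\mathbb R^p\to(-\infty,\infty]$, not identically infinite, such that
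$$\hat\theta\in\arg\min_\theta\{L_n(\theta)+R(\theta)\}$$
for every $Y\in\mathcal Y^n$ at which the output is defined.

The penalty need not be convex, continuous or computable. Independence of $Y$ is the only restriction, and without it every estimator would qualify.

Suppose $\hat\theta_1,\dots,\hat\theta_m$ are the outputs at $b_1,\dots,b_m$, and put $\hat\theta_{m+1}=\hat\theta_1$. Comparing $\hat\theta_j$ with $\hat\theta_{j+1}$ in the $j$th problem and summing over $j$ eliminates $A+R$ and gives

$$\sum_{j=1}^m b_j^\top(\hat\theta_{j+1}-\hat\theta_j)\le0. \tag{3}$$

We study two kinds of methods. A *flow of order $r\ge1$* is

$$\theta'=V\big(t,\theta,\nabla L(\theta),\dots,\nabla^rL(\theta)\big),\qquad\theta(0)=0,\qquad 0\le t\le T, \tag{4}$$

where $V$ is smooth, meaning $C^\infty$, on an open set of its arguments. We write $\theta_L(t)$ for the solution. The output is $\theta_L(T)$. To connect a flow with a particular family we use the following condition.

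**Assumption (A1).** Near each point of its domain, $V$ extends to a smooth function that is holomorphic in all arguments other than $t$.

A *fixed-step gradient method* has output $\theta_K$, where

$$\theta_0=0,\qquad\theta_k=-\sum_{i<k}\eta_{k,i}\nabla L(\theta_i),\qquad\eta_{k,k-1}\ne0. \tag{5}$$

For these methods we set $r=1$.

For any smooth $L$, let $L^b(\theta)=L(\theta)-b^\top\theta$. The *sensitivity* $J_L$ is the derivative at $b=0$ of the output for $L^b$. For a flow, $J_L(t)$ denotes the same derivative at time $t$.

A *neighborhood* of a loss $L_0$ is a set
$$\mathcal U=\{L\text{ smooth}:\|L-L_0\|_{C^{r+1}(\mathcal B)}<\delta\},$$
where $\mathcal B$ is a closed ball about the origin whose interior contains the trajectory of $L_0$. For small $\delta$, the trajectory and the sensitivity are defined and continuous on $\mathcal U$.

Our first result shows that one non-Gaussian family is as demanding as the class of all smooth losses.

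**Proposition 1.** *Consider a flow satisfying (A1), or a method of the form (5). Let $L_0$ be a positive definite quadratic for which the output is defined.*

*(i) If the method is penalized in a non-Gaussian family satisfying (A0), then $J_L$ is symmetric for all $L$ in a neighborhood of $L_0$.*

*(ii) Suppose the output is defined for every smooth coercive loss with positive definite Hessian. If the method is penalized for logistic regression with standard designs, then $J_L$ is symmetric for all $L$ near $L_0$ such that $L-L_0$ is the sum of an even function and a linear function.*

## 3 Flows that compute penalized estimators

To see why symmetry is restrictive, consider gradient flow. Its sensitivity solves $J'=I-H(t)J$, where $H(t)$ is the Hessian along the trajectory. The solution contains time-ordered products of Hessians, and transposition reverses their order. For least squares all these Hessians are equal, so the order is irrelevant. For (1) the products cancel, leaving $J=[H(t)+I/C(t)]^{-1}$. We now show that such a cancellation is the only way to achieve symmetry for all losses.

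### 3.1 General flows

Call $L$ *regular* for the flow (4) if $\theta_L$ exists on $[0,T]$, is injective and has nonzero velocity, and if $J_L(t)/t$ is invertible on $[0,T]$. At $t=0$ this matrix is read as $J_L'(0)$. Every loss close enough to a regular loss is regular. Write

$$j^mL(\theta)=(L(\theta),\nabla L(\theta),\dots,\nabla^mL(\theta)),\qquad D_L(\theta)=L(\theta)-L(0)-\nabla L(0)^\top\theta .$$

For the loss (2), $D_L$ does not depend on the responses. It is the weighted Kullback–Leibler divergence between the models with parameters $0$ and $\theta$.

**Theorem 1.** *Let $p\ge3$, and let $L_0$ be regular for a flow of order $r$. The following are equivalent.*

*(a) $J_L(T)$ is symmetric for all $L$ in some neighborhood of $L_0$.*

*(b) We have $r\ge2$, and there is a single smooth function $F$ such that, for all $L$ in some neighborhood of $L_0$, the output $\theta_L(T)$ is a stationary point of*
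$$L(\theta)+F\big(\theta,\;j^{r-2}D_L(\theta),\;j^{r-1}D_L(0)\big). \tag{6}$$

*If these conditions hold, the flow is a homotopy method at all positive times. That is, for each $t_0\in(0,T]$ there is a smooth $\mathbb R^p$-valued function $Z$ such that, for all $(t,L)$ near $(t_0,L_0)$, the point $\theta_L(t)$ is a root with invertible Jacobian of*
$$\theta\mapsto Z\big(t,\theta,\;j^{r-1}L(\theta),\;j^{r-1}L(0)\big). \tag{7}$$

The theorem needs neither (A1) nor convexity. When $L_0$ is a positive definite quadratic and (A1) holds, Proposition 1 supplies condition (a) for every flow that is penalized in a non-Gaussian family.

For a flow that uses gradients and Hessians, (6) reduces to $L(\theta)+F(\theta,D_L(\theta))$. The penalty was allowed to depend on the design in any way, yet it can do so only through one divergence.

Differentiating (7) in $t$ shows that the velocity is a Newton-type direction, as in the continuation method of Davidenko (1953). For (1), the function (7) is $C(t)\nabla L(\theta)+\theta$. This is the equation to which the path-following algorithm of Zhu and Liu (2021) applies its Newton corrections. By Theorem 1, every regular flow satisfying (a) has an equation of this kind.

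**Corollary 1.** *Let $p\ge3$. Suppose a flow $\theta'=V(t,\theta,\nabla L(\theta))$ satisfies (A1) and some positive definite quadratic is regular for it. Then it is not penalized in any non-Gaussian family satisfying (A0). For every $T>0$, this applies to $\theta'=-M(\theta)^{-1}\nabla L(\theta)$ with any fixed analytic positive definite $M$, and hence to gradient flow and to mirror flows of this form.*

### 3.2 Hybrids of gradient and Newton directions

We next obtain a complete and global answer for the flows

$$\theta'=-\varphi\big(t,\nabla^2L(\theta)\big)\nabla L(\theta),\qquad\theta(0)=0. \tag{8}$$

Here $\varphi:[0,T]\times(0,\infty)\to(0,\infty)$ acts on the eigenvalues of the Hessian. We assume that $\varphi$ locally has a smooth extension that is holomorphic in $h$, so that (A1) holds by the Cauchy integral formula. The class contains gradient flow, Newton flow, Levenberg–Marquardt flows with any smooth damping schedule, and preconditioning by powers of the Hessian.

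**Theorem 2.** *Let $p\ge3$ and $T>0$, and assume (A0). The flow (8), stopped at $T$, is penalized if and only if the family is Gaussian or*
$$\varphi(t,h)=\frac{C'(t)}{C(t)h+\beta}\qquad\text{for all }t\in[0,T],\ h>0, \tag{9}$$
*where $\beta\in\{0,1\}$, $C'>0$, $C(0)\ge0$ and $C(0)+\beta>0$. Under (9), a penalty is*
$$R(\theta)=\frac{\beta\|\theta\|_2^2/2+C(0)\,D_{L_n}(\theta)}{C(T)-C(0)}. \tag{10}$$
*For logistic regression, (9) is necessary even if a penalty is required only for standard designs.*

The initial direction of (9) is the negative gradient for all losses exactly when $C(0)=0$. Hence, outside the Gaussian family, (1) is the only penalized flow in the class (8) that starts as gradient descent does.

As another example, consider the regularized Newton dynamics $\theta'=-[\nabla^2L+\lambda(t)I]^{-1}\nabla L$ studied by Attouch and Svaiter (2011). In a non-Gaussian family it is penalized exactly when $\lambda(t)=\lambda(0)e^{-t}$. In particular, constant positive damping has no penalty.

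## 4 Gradient methods

### 4.1 Finitely many steps

The form (5) includes gradient descent, the heavy ball and Nesterov methods, and iterate averaging, with coefficients fixed in advance. It also includes the damped gradient updates of Zhu and Liu (2021) when the grid, step sizes and iteration counts are fixed in advance.

**Theorem 3.** *Let $p\ge2$ and $K\ge3$. No method of the form (5) is penalized in a non-Gaussian family satisfying (A0). For logistic regression, it fails to have a penalty on some standard design.*

For $K\le2$ the sensitivity is always symmetric, so the obstruction first appears at the third step. It also has a decision-theoretic consequence.

**Corollary 2.** *Consider a method as in Theorem 3, or a flow (8) that violates (9) with $p\ge3$. There is a standard logistic design on which its output is inadmissible for estimating $\theta$ under squared error loss.*

### 4.2 The size of the failure

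Inequality (3) with $m=2$ says that a penalized estimator satisfies $\Delta b^\top\Delta\hat\theta\ge0$ whenever the responses change. In particular, raising the labels at a covariate value cannot lower the fitted probability there. Gradient flow can do the opposite.

**Theorem 4.** *Consider gradient flow for logistic regression with $p=3$. For each statement below, there are a design and binary label vectors $Y,Y^*$ for which it holds. The vector $Y^*$ is obtained by switching some labels from 0 to 1, all at one covariate value $x\ne0$. Let $\theta(t),\theta^*(t)$ be the two trajectories and let $\Delta b=b^*-b$.*

*(i) Given $T>0$ and $\epsilon\in(0,1)$,*
$$\Delta b^\top\{\theta^*(T)-\theta(T)\}\le-(1-\epsilon)\,T\,\|\Delta b\|_2^2 .$$

*(ii) Given $0<t_1<t_2$, we have $x^\top\theta(t)=0$ and $x^\top\theta^*(t)<0$ for all $t\in[t_1,t_2]$.*

Write $\Delta\theta=\theta^*(T)-\theta(T)$. Monotonicity of the gradient gives $\|\Delta\theta\|_2\le T\|\Delta b\|_2$ for every convex loss, so (i) is sharp. It follows that every penalized estimator has
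$$\|\Delta\hat\theta-\Delta\theta\|_2\ge(1-\epsilon)\|\Delta\theta\|_2$$
on this design. Up to the factor $1-\epsilon$, it predicts the effect of the label change no better than predicting no effect.

Part (ii) shows that no stopping rule with values in $[t_1,t_2]$ makes gradient flow penalized, however the rule uses the data.

## 5 Discussion

Within the class (8), an exact equivalence between early stopping and penalization has two sources: a constant Hessian, or a flow that preserves an optimality equation. Theorem 1 shows that the second mechanism is necessary for regular flows of every order. Approximate comparisons, such as risk bounds, are unaffected by these results.

Several questions remain open. Theorem 1 is local, and Theorems 1 and 2 do not cover $p=2$. Methods with internal memory are covered only in the form (5). Two-step gradient descent, which has symmetric sensitivity but reads the loss at an intermediate point, shows that a general classification of such methods would need a different conclusion. Finally, our negative results assert the existence of a design. It would be useful to know how large $J_L-J_L^\top$ is for typical random designs.

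## Appendix A. Proofs of main results

We use without further comment that solutions of ordinary differential equations depend smoothly on finitely many parameters. The dependence is analytic when the right side is holomorphic in the state and the parameters. Adding a constant to the loss changes no output.

**Proof of Proposition 1.** Let $\mathcal U$ be a neighborhood of $L_0$ on which the output is defined. Let $\mathcal I$ be the interior of the convex hull of $\mathcal Y$. We prove (i) in three steps.

*Step 1.* Consider a loss (2) with real responses $Y_i\in\mathcal I$ at which the output is defined. Split each observation into $N$ copies of weight $w_i/N$, with responses in $\mathcal Y$. This leaves $A$ unchanged. As $N\to\infty$, the attainable values of $b$ become dense in an open ball about the given value.

Inequality (3) holds for every $N$. By continuity it holds for all finite cycles in a small ball. Taking Riemann sums along a closed curve in both orientations gives $\oint b^\top d\hat\theta=0$, and hence $\oint\hat\theta^\top db=0$. The sensitivity is therefore symmetric.

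*Step 2.* Up to a constant,
$$L_0=\sum_{i=1}^p\{(v_i^\top\theta)^2/2-c_iv_i^\top\theta\}$$
for a basis $v_1,\dots,v_p$. Take $p$ observations with
$$X_i=v_i/N,\qquad o_i=0,\qquad w_i=N^2/\psi''(0),\qquad Y_i=\psi'(0)+c_i\psi''(0)/N .$$
Then $Y_i\in\mathcal I$ for large $N$, and the loss converges to $L_0$ in $C^{r+1}(\mathcal B)$ up to constants.

Let $\mathcal F$ be the set of functions $\psi(x^\top\theta+o)-yx^\top\theta$ with $y\in\mathcal I$. By Step 1 and continuity, $J_L$ is symmetric whenever $L=L_0+\sum_iw_if_i\in\mathcal U$ with $f_i\in\mathcal F$ and $w_i>0$.

*Step 3.* Fix $f_1,\dots,f_m\in\mathcal F$. The set of real vectors $w$ with $L_0+\sum w_if_i\in\mathcal U$ is open and convex, and contains $0$. On this set $J-J^\top$ is analytic in $w$, because $\psi$ is real analytic. It vanishes where all $w_i>0$, so it vanishes throughout.

It remains to show that the span of $\mathcal F$ is dense in $C^{r+1}(\mathcal B)$. We follow Leshno et al. (1993). Varying $y$ shows that the span contains the linear functions, and hence each $\psi(x^\top\theta+o)$. Differentiating $d$ times in $x$ at $x=0$ shows that its closure contains $\psi^{(d)}(o)$ times every monomial of degree $d$. A polynomial cumulant generating function has degree at most two (Marcinkiewicz, 1939). So for every $d$ some $o$ has $\psi^{(d)}(o)\ne0$, and the closure contains all polynomials. This proves (i).

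For (ii), replicate rows of a standard design and add zero rows. This produces all positive rational weights with sum at most one, and all rational mean responses. Step 1 and continuity then give symmetry for zero offsets, $Y_i\in(0,1)$ and $\sum w_i\le1$.

With such responses, the loss is coercive with positive definite Hessian for all $w\in(0,\infty)^n$. Analytic continuation in $w$ therefore removes the restriction on the sum. Steps 2 and 3 now apply with $o=0$. All derivatives of $\log(1+e^s)$ of even order are nonzero at $0$, so the closed span contains all smooth even functions and all linear functions. ∎

The proof of Theorem 1 uses two supporting lemmas.

**Lemma 1.** *Let $p\ge3$ and $v\in\mathbb R^p\setminus\{0\}$. Let $\Phi,J$ be invertible matrices and let $\omega:v^\perp\to\mathbb R^p$ be a polynomial map. Suppose that for all $k_1,k_2\in v^\perp$ the matrices*
$$\Phi\,\omega(k_1)k_1^\top J\qquad\text{and}\qquad\{k_1^\top\omega(k_2)\}\,\Phi\,\omega(k_1)k_2^\top J \tag{11}$$
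*are symmetric. Then $\omega=0$.*

**Proof of Lemma 1.** Suppose not. Then $E=\{k\ne0:\omega(k)\ne0\}$ is dense in $v^\perp$. A nonzero matrix $xy^\top$ is symmetric only if $x$ and $y$ are parallel. Hence $\Phi\omega(k)$ is a nonzero multiple of $J^\top k$ for $k\in E$.

For linearly independent $k_1,k_2\in E$, the matrix $\Phi\omega(k_1)k_2^\top J$ is therefore not symmetric. The second condition forces $k_1^\top\omega(k_2)=0$. Since $\dim v^\perp\ge2$, such $k_1$ are dense in $v^\perp$, so $\omega(k_2)$ is parallel to $v$.

Thus $J^\top k$ is parallel to $\Phi v$ for all $k\in E$. This contradicts the invertibility of $J$. ∎

For a regular loss $L$, write $\gamma=\theta_L$. Let $\Gamma(t)$ be the Jacobian at $\gamma(t)$ of the map $\theta\mapsto V(t,\theta,\nabla L(\theta),\dots,\nabla^rL(\theta))$. Let $\Phi(t,s)$ be the fundamental matrix of $z'=\Gamma z$. For smooth $f$, put
$$x_f(t)=\partial_\epsilon\theta_{L+\epsilon f}(t)\big|_{\epsilon=0}.$$
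Call a coefficient *local* if it is a fixed smooth function of $t$, $\gamma(t)$ and finitely many derivatives of $L$ at $\gamma(t)$, defined wherever $V\ne0$.

**Lemma 2.** *Let $p\ge3$. Suppose that every $L\in\mathcal U$ is regular and has symmetric $J_L(T)$. For each $m=r,r-1,\dots,-1$, there are local linear maps $Q_0,\dots,Q_{r-1}$ and $S_0,\dots,S_m$, from symmetric tensors to $\mathbb R^p$, such that for all $L\in\mathcal U$ and all smooth $f$,*
$$z=x_f-\sum_{j=0}^{r-1}Q_j\nabla^jf(\gamma)\qquad\text{solves}\qquad z'=\Gamma z+\sum_{j=0}^mS_j\nabla^jf(\gamma). \tag{12}$$
*Moreover, for $m\ge0$,*
$$S_m(t)[k^{\otimes m}]=0\qquad\text{for all }t\in[0,T]\text{ and }k\perp\gamma'(t). \tag{13}$$

**Proof of Lemma 2.** For $m=r$, (12) is the linearization of (4). Here $Q_j=0$, $S_0=0$, and $S_j$ is the derivative of $V$ in its argument $\nabla^jL$. We assume (12) at level $m\ge0$, prove (13), and then deduce (12) at level $m-1$.

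If $f$ vanishes near $0$ and near $\gamma(t)$, then (12) gives
$$x_f(t)=\int_0^t\Phi(t,s)\sum_{j\le m}S_j(s)\nabla^jf(\gamma(s))\,ds. \tag{14}$$
Write $\omega_s(k)=S_m(s)[k^{\otimes m}]$.

*Step 1: test functions.* Fix $s_0\in(0,T)$ and $k_1,k_2\perp\gamma'(s_0)$. Near $\gamma(s_0)$, define $\sigma(\theta)$ implicitly by
$$\gamma'(s_0)^\top\{\theta-\gamma(\sigma)\}=0 .$$
Since $\gamma$ is an embedding, there is a small ball $O$ about $\gamma(s_0)$ such that $\sigma(\gamma(s))=s$ whenever $\gamma(s)\in O$.

Let $\zeta$ be a smooth cutoff supported in $O$ and equal to one near $\gamma(s_0)$. Let $\chi_1,\chi_2$ be smooth probability densities supported very close to $s_0$, with $\chi_1$ supported strictly to its right and $\chi_2$ strictly to its left. Define
$$f_i(\theta)=\zeta(\theta)\,\chi_i(\sigma(\theta))\,\frac{[k_i^\top\{\theta-\gamma(\sigma(\theta))\}]^{m+1}}{(m+1)!}.$$
Along the trajectory,
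$$\nabla^jf_i(\gamma(s))=0\quad(j\le m),\qquad\nabla^{m+1}f_i(\gamma(s))=\chi_i(s)\,k_i(s)^{\otimes(m+1)}, \tag{15}$$
where $k_i(s)=k_i-\{k_i^\top\gamma'(s)\}\nabla\sigma(\gamma(s))$. Note that $k_i(s)\to k_i$ as $s\to s_0$.

*Step 2: the first derivative of the sensitivity.* Apply (14) to $L^b$ and $f_i$, and differentiate at $b=0$. By (15), the only surviving term comes from moving the argument of $\nabla^mf_i$. For any $t$ to the right of the support of $\chi_i$, we obtain
$$\partial_\epsilon J_{L+\epsilon f_i}(t)\big|_{\epsilon=0}=\int\chi_i(s)\,\Phi(t,s)\,\omega_s(k_i(s))\,k_i(s)^\top J_L(s)\,ds. \tag{16}$$
At $t=T$ this matrix is symmetric by hypothesis.

*Step 3: the mixed derivative.* Apply (14) at $t=T$ to the loss $L^b+\epsilon f_2$ and the function $f_1$. For small $(b,\epsilon)$, the trajectory avoids the support of $f_1$ before time $s_0$ and that of $f_2$ after time $s_0$.

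Because the coefficients are local, the integral has the form $\Xi(y(b,\epsilon),b)$. Here $y(b,\epsilon)$ is the position at time $s_0$, and $\Xi(y,b)$ is the same integral along the solution for $L^b$ started from $y$ at time $s_0$. The function $\Xi$ is smooth. By (15), at the base point,
$$\partial_y\Xi=\int\chi_1(s)\,\Phi(T,s)\,\omega_s(k_1(s))\,k_1(s)^\top\Phi(s,s_0)\,ds .$$

By (14) and (15), $\partial_\epsilon y(0,0)=0$. The chain rule therefore gives
$$\partial_{\epsilon_1}\partial_{\epsilon_2}J_{L+\epsilon_1f_1+\epsilon_2f_2}(T)\big|_{0}=\partial_y\Xi\cdot\partial_\epsilon\partial_by(0,0). \tag{17}$$
The last factor is (16) with $i=2$ and $t=s_0$. The matrix (17) is also symmetric by hypothesis.

Now shrink the supports of $\chi_1$ and $\chi_2$ to $s_0$. Then (16), with $i=1$ and $t=T$, and (17) converge to the two matrices in (11), with $\Phi=\Phi(T,s_0)$, $J=J_L(s_0)$ and $\omega=\omega_{s_0}$. Lemma 1 gives (13) on $(0,T)$, and continuity extends it to $[0,T]$.

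*Step 4: lowering the order.* If $m=0$, then (13) says that $S_0=0$, which is (12) at level $-1$.

Suppose $m\ge1$. Put $v=\gamma'(t)$ and $\Pi=I-vv^\top/\|v\|_2^2$. For a symmetric $m$-tensor $E$, the tensor $\Pi^{\otimes m}E$ is a linear combination of tensors $k^{\otimes m}$ with $k\perp v$. By (13), $S_m$ annihilates it.

Expanding $\Pi$ in each slot shows that $E-\Pi^{\otimes m}E=\Lambda_v(Ev)$. Here $Ev$ is the contraction of $E$ with $v$, and $\Lambda_v$ is a linear map into symmetric tensors that depends smoothly on $v\ne0$. The map $Q=S_m\Lambda_v$ is therefore local, and
$$S_m\nabla^mf(\gamma)=Q\,\frac{d}{dt}\nabla^{m-1}f(\gamma).$$
Replace $z$ by $z-Q\nabla^{m-1}f(\gamma)$. The term of order $m$ disappears from (12), and $S_{m-1}$ is replaced by
$$S_{m-1}+\Gamma Q-Q'. \tag{18}$$
The derivative $Q'$ along the flow is again local. This completes the induction. ∎

**Proof of Theorem 1.** Assume (b). Since $D_{L^b}=D_L$, the output $\theta(b)$ for $L^b$ satisfies $\nabla G_L(\theta(b))=b$, where $G_L$ is the function (6). Differentiating gives $\nabla^2G_L\cdot J_L(T)=I$, which proves (a).

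Now assume (a), on a neighborhood $\mathcal U$ consisting of regular losses. We shrink neighborhoods below when needed. Lemma 2 with $m=-1$ gives
$$x_f(t)=\sum_{j<r}Q_j(t)\nabla^jf(\gamma(t))-\Phi(t,0)\sum_{j<r}Q_j(0)\nabla^jf(0). \tag{19}$$
If $r=1$, taking $f=-b^\top\theta$ gives $J_L(T)=-Q_0(T)\gamma(T)^\top$. This has rank at most one, contradicting regularity. Hence $r\ge2$.

In the rest of the proof, $j$ stands for $j^{r-1}$, and "jet" refers to this order.

*Step 1: only the jets at the endpoints matter.* Suppose $L,\tilde L\in\mathcal U$ have the same jets at $0$ and at $\bar\theta=\theta_L(t)$. We claim that $\theta_{\tilde L}(t)=\bar\theta$.

Put $f=\tilde L-L$ and $y(\epsilon)=\theta_{L+\epsilon f}(t)$ for $\epsilon\in[0,1]$. Apply (19) at $L+\epsilon f\in\mathcal U$. The second sum vanishes. The coefficients of the first sum are bounded in $\epsilon$, and $jf(\bar\theta)=0$. Thus $\|y'(\epsilon)\|_2\le c\|y(\epsilon)-\bar\theta\|_2$ for some constant $c$. Since $y(0)=\bar\theta$, Gronwall's inequality proves the claim.

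*Step 2: the homotopy.* Choose smooth cutoffs $\zeta_0,\zeta_1$ with disjoint supports, equal to one near $0$ and near $\theta_{L_0}(t_0)$ respectively. Let $P_{\theta,\xi}$ be the polynomial of degree at most $r-1$ with jet $\xi$ at $\theta$. The *model loss*
$$L^{\theta,\xi,\xi_0}=L_0+\zeta_1P_{\theta,\;\xi-jL_0(\theta)}+\zeta_0P_{0,\;\xi_0-jL_0(0)} \tag{20}$$
depends smoothly on its parameters. When they are close to their values for $L_0$, it belongs to $\mathcal U$ and has jets $\xi$ at $\theta$ and $\xi_0$ at $0$. Define
$$Z(t,\theta,\xi,\xi_0)=\theta-\theta_{L^{\theta,\xi,\xi_0}}(t).$$
By Step 1, $\theta_L(t)$ is a root of (7). For $L=L_0$, the map (7) is $\theta-\theta_{L_0}(t)$. Its Jacobian is the identity, so the Jacobian is invertible for all nearby $L$.

*Step 3: the inverse of the estimator.* We may assume $L_0(0)=0$. Write $L_0=A_0^{b_0}$, where $A_0=D_{L_0}$ and $b_0=-\nabla L_0(0)$. Put $\bar\theta=\theta_{L_0}(T)$.

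For $A$ near $A_0$, the maps $b\mapsto\theta_{A^b}(T)$ are $C^1$-close to a local diffeomorphism at $b_0$. They therefore have local inverses $B_A$ on a common open ball $O$ about $\bar\theta$ whose closure excludes $0$. The Jacobian of $B_A$ is the inverse of a sensitivity, so it is symmetric.

By Step 1, $B_A(\theta)$ is determined by $\theta$, $jA(\theta)$ and $jA(0)$. Using the model losses (20) built from $A_0$, we obtain a smooth function $B$ with
$$B_A(\theta)=B(\theta,jA(\theta),jA(0)). \tag{21}$$

*Step 4: a local potential.* This step is the degree-one case of the algebraic Poincaré lemma (Olver, 1993, Section 5.4), for which we give a direct argument. Fix $\theta_*\in O\setminus\{\bar\theta\}$ and put
$$\Psi_A(\theta)=\int_{\theta_*}^\theta B_A(u)^\top du .$$
By symmetry of the Jacobian, the integral does not depend on the path in $O$.

Consider its derivative with respect to $A$ in a direction $f$ with $jf(0)=0$. By (21), this derivative is the integral of a linear expression in $jf$ along any path from $\theta_*$ to $\theta$. It vanishes if $f$ is supported in a small closed ball missing both endpoints, because the path can avoid that ball. By a partition of unity, it vanishes whenever $f$ is zero near both endpoints. The derivative is continuous in the $C^{r-1}$ norm of $f$. Cutting $f$ off near the endpoints then shows that it vanishes whenever $jf(\theta_*)=jf(\theta)=0$.

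Integrating along segments of losses, we conclude that $\Psi_A(\theta)$ depends on $A$ only through its jets at $0$, $\theta_*$ and $\theta$.

Choose the cutoffs in (20) to vanish near $\theta_*$. Let $G(\theta,\xi,\xi_0)$ be the value of $\Psi$ at $\theta$ for the corresponding model loss built from $A_0$. If $A=A_0$ near $\theta_*$, then $\Psi_A(\theta)=G(\theta,jA(\theta),jA(0))$ near $\bar\theta$. Hence
$$B_A(\theta)=\nabla_\theta\big[G(\theta,jA(\theta),jA(0))\big]\qquad\text{near }\bar\theta. \tag{22}$$
By (21), neither side changes if $A$ is modified near $\theta_*$. So (22) holds for every $A$ close enough to $A_0$.

The left side of (22) does not involve $\nabla^rA(\theta)$. Vary this tensor while fixing the jets at $\theta$ and $0$. The chain rule then shows that the partial derivatives of $G$ in the argument $\nabla^{r-1}A(\theta)$ vanish. Thus $G$ depends on $jA(\theta)$ only through $j^{r-2}A(\theta)$.

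Finally, take $A=D_L$. Then $B_A(\theta_L(T))=-\nabla L(0)$. By (22), $\theta_L(T)$ is a stationary point of $G+L-D_L$. This proves (b) with $F=G-D_L(\theta)$. ∎

**Proof of Corollary 1.** If the flow were penalized, Proposition 1 would give condition (a) of Theorem 1. That condition implies $r\ge2$, a contradiction.

For the last assertion, take $L_0=\theta^\top M(0)\theta/2-b^\top\theta$. At $b=0$ we have $J(t)=(1-e^{-t})M(0)^{-1}$, so $J(t)/t$ is invertible for small $b$. For $b\ne0$, uniqueness of solutions prevents the trajectory from reaching the minimizer in finite time. The loss therefore has a strictly negative derivative along the trajectory, and $L_0$ is regular for small $b\ne0$. ∎

**Proof of Theorem 2.** The flow (8) decreases the loss. It therefore exists on $[0,T]$ for every coercive loss with positive definite Hessian. For $L_0=\theta^\top H\theta/2-b^\top\theta$,
$$\theta(t)=q(t,H)b,\qquad q(t,h)=\frac1h\Big\{1-\exp\Big(-h\int_0^t\varphi(s,h)\,ds\Big)\Big\}. \tag{23}$$

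*Sufficiency.* In the Gaussian family, $H$ depends only on the design, and $\theta^\top\{q(T,H)^{-1}-H\}\theta/2$ is a penalty.

Under (9), the quantity $C(t)\nabla L(\theta(t))+\beta\theta(t)$ has derivative zero. Its equality with $C(0)\nabla L(0)$ at time $T$ is the optimality condition for the convex function $L+R$, with $R$ as in (10).

*Necessity.* Suppose the flow is penalized in a non-Gaussian family. Take $H=\operatorname{diag}(h_1,\dots,h_p)\succ0$ with $h_1\ne h_2$, and take $b$ with no zero entry. By (23), $b^\top\theta'(t)>0$ and $J(t)/t\succ0$, so $L_0$ is regular. Proposition 1 shows that Lemma 2 applies.

Fix $t$ and suppress it in $\varphi$. The gradient $g=\nabla L_0(\theta(t))$ has no zero entry, and the velocity is $v=-\varphi(H)g$. The derivative of $\varphi(H)$ in a symmetric direction $E$ has entries $\varphi[h_i,h_l]E_{il}$, where the brackets denote divided differences (Bhatia, 1997, Theorem V.3.3). Thus (13) with $m=2$ reads
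$$k_i\sum_l\varphi[h_i,h_l]\,k_lg_l=0\qquad\text{for all }i\text{ and all }k\perp v .$$
Choose $i=1$ and $k=e_1/\{\varphi(h_1)g_1\}-e_2/\{\varphi(h_2)g_2\}$. We get
$$\frac{\partial_h\varphi(h_1)}{\varphi(h_1)}=\frac{\varphi(h_1)/\varphi(h_2)-1}{h_1-h_2}.$$
For fixed $h_1$, this says that $1/\varphi(h_2)$ is affine in $h_2$. Hence
$$1/\varphi(t,h)=\alpha(t)h+\lambda(t),$$
where $\alpha$ and $\lambda$ are smooth, nonnegative and never both zero.

With this form of $\varphi$, the derivative of $V$ in its Hessian argument is $E\mapsto-\alpha\varphi(H)Ev$. So the map in Step 4 of Lemma 2 is $Q=-\alpha\varphi(H)$. At $L_0$ we also have $\Gamma=-\varphi(H)H$, and the derivative of $V$ in the gradient is $-\varphi(H)$. By (18), the leading coefficient at level $m=1$ is
$$-\varphi(H)+\alpha H\varphi(H)^2+\frac{d}{dt}\{\alpha\varphi(H)\}=(\alpha'\lambda-\alpha\lambda'-\lambda)\,\varphi(H)^2 .$$
By (13) it annihilates $v^\perp$. Therefore
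$$\alpha'\lambda-\alpha\lambda'=\lambda\qquad\text{on }[0,T]. \tag{24}$$

Near a zero of $\lambda$ we have $\alpha>0$, and (24) is a linear homogeneous equation for $\lambda$. The zero set of $\lambda$ is thus open and closed. There are two cases.

- If $\lambda\equiv0$, then (9) holds with $\beta=0$ and $C(t)=\exp\int_0^t\alpha(s)^{-1}ds$.
- If $\lambda>0$, then $C=\alpha/\lambda$ satisfies $C'=1/\lambda$ by (24), and (9) holds with $\beta=1$.

*Standard logistic designs.* Use part (ii) of Proposition 1, and restrict $\mathcal U$ to losses for which $L-L_0$ is even plus linear. For $L$ near $L_0$ we have $b^\top\theta_L'>0$. The trajectory therefore lies in the half-space $b^\top\theta>0$ for $t>0$.

In the proof of Lemma 2, choose $O$ inside this half-space and replace $f_i(\theta)$ by $f_i(\theta)+f_i(-\theta)$. This changes nothing near the trajectory, and all losses used in that proof then belong to the restricted class. Thus (13) still holds, and the argument above gives (9). ∎

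**Proof of Theorem 3.** For $L_0=h\|\theta\|_2^2/2-b^\top\theta$ with $b\ne0$, the iterates are $\theta_k=q_k(h)b$. Here $q_0=0$, and $q_k$ is a polynomial of degree exactly $k-1$ for $k\ge1$. Choose $h>0$ so that the numbers $|q_k(h)|$, $0\le k\le K$, are distinct.

Add to $L_0$ small quadratic forms centered at $\pm\theta_i$, for $1\le i<K$. Multiply them by cutoffs with small disjoint supports, in such a way that the sum is even. The gradients at the iterates do not change, so neither do the iterates. The Hessians $H_i=\nabla^2L(\theta_i)$ range independently over a neighborhood of $hI$ in the symmetric matrices. Differentiating (5) gives
$$J_0=0,\qquad J_k=\sum_{i<k}\eta_{k,i}(I-H_iJ_i).$$

Suppose the method is penalized in either sense of the theorem. By Proposition 1, the polynomial $J_K-J_K^\top$ in $H_1,\dots,H_{K-1}$ vanishes on an open set, and hence identically. Its part of top degree is
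$$(-1)^{K-1}\Big(\prod_{k=1}^K\eta_{k,k-1}\Big)\,(H_{K-1}\cdots H_1-H_1\cdots H_{K-1}).$$
This is nonzero when $H_1$ and $H_2$ do not commute and the other factors equal $I$. We have a contradiction. ∎

**Proof of Corollary 2.** The preceding proofs use the existence of a penalty only through (3). Hence (3) fails on some standard logistic design.

We use the following complete class theorem (Lehmann and Casella, 1998, Chapter 5, Theorem 7.15). Suppose the densities are everywhere positive, and the loss is continuous, strictly convex in the action and tends to infinity with it. Then every admissible estimator is an almost everywhere limit of Bayes estimators for finitely supported priors.

In our setting the Bayes estimator for a prior $\pi$ is the gradient of the convex function
$$b\mapsto n^{-1}\log\int e^{n\{b^\top\theta-A(\theta)\}}\,d\pi(\theta).$$
It therefore satisfies (3). The sample space is finite and every point has positive probability, so every admissible estimator satisfies (3) as well. ∎

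**Proof of Theorem 4.** Write $\theta=(c,u)\in\mathbb R\times\mathbb R^2$ and $e=(1,0)^\top$. Fix times $0<c_1<\dots<c_m$, and lines $\ell_1,\dots,\ell_m$ through the origin of $\mathbb R^2$ with unit normals $v_j$. For large $\kappa$ and $N$, use the following observations.

- For each $j$ and each sign, take the covariate $(N,\pm(\kappa N^3/2)^{1/2}v_j)$, offset $-Nc_j$, weight $N^{-2}$ and label $0$.
- For $i=1,2,3$, take a group of observations with covariate $4e_i/N$, offset $0$ and total weight $N$. The mean labels of the three groups are $3/4$, $1/2+\tau/4$ and $1/2$.

For small rational $\tau>0$, splitting the groups into equally weighted copies realizes these means with binary labels. Let $Y$ correspond to $\tau=0$ and $Y^*$ to $\tau>0$. Then $x=4e_2/N$ and $\Delta b=\tau e_2$.

At $\tau=0$ the loss is even in $u$, so $u(t)\equiv0$. Also $c'(t)=1+O(1/N)$ on bounded time intervals. The derivative $U=\partial u/\partial\tau$ at $\tau=0$ solves
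$$U'=e-\Big\{\kappa\sum_j\rho_j(t)v_jv_j^\top+\frac4NI\Big\}U,\qquad U(0)=0,$$
where $\rho_j(t)=N\psi''\big(N\{c(t)-c_j\}\big)$.

Since $\int\psi''=1$, the nonnegative function $\rho_j$ converges to a unit point mass at $c_j$ as $N\to\infty$. Near $c_j$ its term acts through the matrices $\exp(-sv_jv_j^\top)$, with $s$ increasing from $0$ to $\kappa$. Let $N\to\infty$ and then $\kappa\to\infty$. Up to uniformly vanishing errors, $U$ moves with velocity $e$, except that at time $c_j$ it slides along $v_j$ to its orthogonal projection on $\ell_j$.

For fixed $N$ and $\kappa$, we have $u^*(t)=\tau U(t)+o(\tau)$ uniformly on bounded intervals. It therefore suffices to prove the corresponding strict inequalities for the limiting motion.

For (i), place all $c_j$ in $(T-\delta,T)$ and let $\ell_j$ make the angle $j\pi/m$ with $e$. The product of the projections sends $e$ to $-\cos^m(\pi/m)\,e$. Hence
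$$e^\top U(T)\le-(T-\delta)\cos^m(\pi/m)+\delta .$$
This is less than $-(1-\epsilon)T$ for large $m$ and small $\delta$.

For (ii), define $\alpha\in(0,\pi/6)$ by $\sin\alpha=t_1/(16t_2)$, and put $d=(-\sin\alpha,\cos\alpha)^\top$. Choose $0<\delta<t_1\sin\alpha/16$. Let $c_j=t_1/2+(j-1)\delta$, with $m$ large enough that $c_m>t_2$. Let $\ell_1$ make the angle $\pi/3$ with $e$, and let $d$ span all later lines.

After the first projection,
$$d^\top U=(t_1/4)\cos(\pi/6+\alpha)\ge t_1/8 .$$
The later projections preserve $d^\top U$, and the drift reduces it at rate $\sin\alpha$. Thus $d^\top U\ge t_1/16$ on $[t_1,t_2]$. On this interval $U$ also stays within distance $\delta$ of the line spanned by $d$. Consequently,
$$e^\top U\le-t_1\sin\alpha/16+\delta<0 .\qquad∎$$
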